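# Sub-committee Approval Voting and the Limits of Symmetric Consistent Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several sub-committees are elected together, justified representation can be required inside each of them (IW-JR) and across all of them (weak-SW-JR). Aziz and Lee showed that the two axioms are compatible, but that each of their two extensions of Proportional Approval Voting fails one. We show that no other symmetric scoring function can repair this. With at least two sub-committees, at least three seats in each, and sufficiently many candidates, no anonymous, neutral and consistent rule satisfies both axioms. For arbitrary quotas and sufficiently many candidates, we determine the exact trade-off for such rules between a local approximation factor $\alpha$ and a global factor $\beta$, normalised so that 1 is the Droop quota. For $\ell$ sub-committees of equal size and $\alpha,\beta\ge1$, it is $\alpha\beta\ge\ell$. We also construct a welfarist rule, in general not consistent, that satisfies both axioms.

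## 1 Introduction

Many electorates fill several bodies at once. A group of like-minded voters may then ask for a representative on a particular body. If it is too small for that, it may still ask for a representative somewhere. Aziz and Lee [2] modelled this situation as *sub-committee voting* (SCV). They formalised the two demands as IW-JR and weak-SW-JR, both extensions of justified representation (JR) [1], and gave a greedy algorithm that meets both.

For a single committee, JR can also be obtained by maximising a sum of voters' scores, as in Proportional Approval Voting (PAV). Rules of this kind are *consistent*: if two electorates have winning committees in common, then exactly those committees win when the electorates are merged. Consistency is the central axiom in the characterisations of scoring rules [9, 12, 13] and of their committee counterparts [5, 7]. Aziz and Lee proposed two extensions of PAV to SCV and found that each satisfies only one of their two axioms. This leaves open whether a better scoring function exists and, if not, how close one can come.

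Subsequent work has strengthened the guarantees available across the whole outcome, under general feasibility constraints [8] and in temporal voting [4, 6, 11]. Those guarantees do not include representation inside each multi-seat sub-committee. Limits on entire classes of rules are known for a single committee. No welfarist rule satisfies laminar proportionality [10], and no consistent rule satisfies laminar proportionality or perfect representation [14]. These results concern axioms that PAV already fails. Here each axiom asks for just one representative, and each is satisfied by a version of PAV. To our knowledge, no lower bound was known for consistent rules that pursue both.

**Contributions.** Let the sub-committees have $k_1\ge\dots\ge k_\ell$ seats, where $\ell\ge2$, and let $k$ be the total. Call a rule *symmetric* if it is anonymous and neutral. Our lower bounds assume that every candidate subset is sufficiently large.

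Our first result is an impossibility (Theorem 1). If every quota is at least 3, every symmetric consistent rule satisfying IW-JR can leave more than $n/(k_1+3)$ of the $n$ voters without any representative. These voters cast identical ballots and approve a candidate in every subset. IW-JR alone already protects such a group at size $n/k_1$, while weak-SW-JR asks for $n/k$. So the other $\ell-1$ sub-committees add almost nothing to the guarantee. With twenty sub-committees of ten seats, the algorithm of [2] protects such groups from $0.5\%$ of the voters upwards. Any symmetric consistent rule satisfying IW-JR can exclude one of $7.6\%$.

Our second result is the exact trade-off, for all quotas (Theorem 2). If IW-JR is relaxed by a factor $\alpha\in[1,\ell]$, the best global factor for symmetric consistent rules is $k/K(\alpha)$. Here $K(\alpha)$ is the number of seats in the $\alpha$ largest sub-committees. A simple scoring rule attains the bound. A mixture of the two PAV rules of [2] gives similar guarantees to groups entitled to several seats.

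Finally, we locate the obstruction. A symmetric welfarist rule satisfies both axioms exactly (Proposition 4). With enough candidates, an anonymous consistent rule that is not neutral satisfies both for all groups strictly above the respective thresholds (Proposition 5).

## 2 Sub-committee Voting and Consistent Rules

The candidate set $C$ is partitioned into *candidate subsets* $C_1,\dots,C_\ell$, where $\ell\ge2$. The quotas are $k_1\ge\dots\ge k_\ell\ge1$, and $k=\sum_jk_j$. A *committee* is a set $W\subseteq C$ whose *sub-committees* $W_j=W\cap C_j$ satisfy $|W_j|=k_j$. We write $[\ell]=\{1,\dots,\ell\}$.

A *profile* $A$ gives a ballot $A_i\subseteq C$ for each voter $i$ in a finite nonempty set $N$, and $n=|N|$. For fixed candidate subsets and quotas, a *rule* $F$ assigns to every profile a nonempty set of winning committees. We write $A+A'$ for the union of profiles with disjoint sets of voters.

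**Definition 1 (Symmetry and consistency).** A rule $F$ is

- *anonymous* if renaming voters does not change its output;
- *neutral* if $F(gA)=gF(A)$ for every permutation $g$ of $C$ that maps each $C_j$ onto itself;
- *symmetric* if it is anonymous and neutral;
- *consistent* if $F(A+A')=F(A)\cap F(A')$ whenever this intersection is nonempty.

A symmetric rule may treat different sub-committees differently. For any function $f$, maximising
$$\sum_{i\in N}f\big(|A_i\cap W_1|,\dots,|A_i\cap W_\ell|\big)$$
is symmetric and consistent. This remains true if $f$ also depends on the ballot sizes $|A_i\cap C_j|$, or if ties are broken by further scores of this kind.

With $H(r)=1+\frac12+\dots+\frac1r$ and $H(0)=0$, the two rules of [2] maximise, respectively,
$$\text{IW-PAV}(W)=\sum_{i}\sum_jH(|A_i\cap W_j|),\qquad \text{SW-PAV}(W)=\sum_iH(|A_i\cap W|).$$

## 3 Exact and Approximate Justified Representation

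A nonempty group $X\subseteq N$ is *cohesive in $C_j$* if its members approve a common candidate of $C_j$. It is *represented in* a set $T\subseteq C$ if some member approves a candidate of $T$.

**Definition 2 (IW-JR and weak-SW-JR [2]).** A committee $W$ satisfies *IW-JR* if, for each $j$, every group of at least $n/k_j$ voters that is cohesive in $C_j$ is represented in $W_j$. It satisfies *weak-SW-JR* if every group of at least $n/k$ voters that is cohesive in every $C_j$ is represented in $W$.

To measure a failure, we compare the size of an unrepresented group with the number of other voters per seat.

**Definition 3 (Approximate versions).** Let $\alpha_1,\dots,\alpha_\ell\ge1$. A committee $W$ satisfies *$(\alpha_1,\dots,\alpha_\ell)$-IW-JR* if, for each $j$, every group $X$ that is cohesive in $C_j$ and not represented in $W_j$ has
$$|X|\le\alpha_j\,\frac{n-|X|}{k_j}.$$
When all $\alpha_j$ equal $\alpha$, we write *$\alpha$-IW-JR*. The committee satisfies *$\beta$-weak-SW-JR* if every group $X$ that is cohesive in every $C_j$ and not represented in $W$ has
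$$|X|\le\beta\,\frac{n-|X|}{k}.$$

A rule satisfies an axiom if all its winning committees do.

The factor 1 gives the Droop quotas $n/(k_j+1)$ and $n/(k+1)$, and so implies the exact axioms. Conversely, when all quotas are at least 2, IW-JR implies the approximate version with $\alpha_j=k_j/(k_j-1)$. A global factor below 1 cannot be guaranteed, as $k+1$ equal parties with disjoint ballots show.

For $\alpha\in[1,\ell]$ and $p=\lceil\alpha\rceil$, define
$$K(\alpha)=\sum_{j<p}k_j+(\alpha-p+1)k_p=\alpha k_p+\sum_{j<p}(k_j-k_p).\tag{1}$$
This is the number of seats in the $\alpha$ largest sub-committees, with the last one counted fractionally.

**Theorem 1.** *Suppose that every quota is at least 3 and that all candidate subsets are sufficiently large in terms of the quotas. Let $F$ be a symmetric consistent rule satisfying IW-JR. Then there is a profile in which every winning committee leaves unrepresented a group of more than $n/(k_1+3)$ voters that is cohesive in every $C_j$. In particular, $F$ fails weak-SW-JR.*

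**Theorem 2.** *Let the quotas be arbitrary and let $\alpha\in[1,\ell]$.*

1. *If $\beta\ge k/K(\alpha)$, some symmetric consistent rule satisfies $\alpha$-IW-JR and $\beta$-weak-SW-JR.*
2. *If $0<\beta<k/K(\alpha)$, no such rule exists once all candidate subsets are sufficiently large in terms of $\alpha$, $\beta$ and the quotas.*

For equal quotas, $k/K(\alpha)=\ell/\alpha$. The best factor achievable for both axioms at once is then exactly $\sqrt\ell$.

Theorem 1 needs some condition on the quotas. If all of them equal 1, IW-JR concerns only unanimously approved candidates, and SW-PAV satisfies both axioms.

## 4 Non-existence of Representative Symmetric Consistent Rules

Throughout this section, $F$ is symmetric and consistent, it satisfies $(\alpha_1,\dots,\alpha_\ell)$-IW-JR, and $|C_j|>k_j$ for all $j$. We use only *simple* profiles, in which every voter approves exactly one candidate from each subset.

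The argument has three stages. First, $F$ must compare the candidates of $C_j$ by weighted approval counts, where a voter's weight depends only on where else she is represented. Second, local representation forces these weights to lie within a factor of about $\alpha_j$ of one another. Third, this limited discount allows one set of voters to take seats in every sub-committee and crowd out the remaining groups.

### Weights

Given a committee $W$, the *$j$-context* of voter $i$ is the set
$$\{h\in[\ell]\setminus\{j\}:A_i\cap W_h\ne\emptyset\}.$$

The next lemma uses the separating hyperplane method of Young [13] and Myerson [9]. Dong and Lederer [5] apply that method to committees that differ in one member. We need only a necessary condition for winning, so we make no continuity, efficiency or independence assumption.

**Lemma 1.** *For each $j$ there are weights $w_j(J)$, indexed by $J\subseteq[\ell]\setminus\{j\}$, with $\max_J|w_j(J)|=1$ and the following property. For a simple profile $A$ and $W\in F(A)$, define the* support *of $c\in C_j$ by*
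$$s(c)=\sum_{i:\,c\in A_i}w_j(j\text{-context of }i).$$
*Then $s(c)\ge s(d)$ for all $c\in W_j$ and $d\in C_j\setminus W_j$.*

*Proof.* By anonymity, we may treat profiles as multisets of ballots. Fix $j$. Let $P_0$ be a simple profile with one voter, who approves $c\in C_j$. By the local axiom, every committee in $F(P_0)$ contains $c$. Choose $W\in F(P_0)$ and $d\in C_j\setminus W$, and put $W'=(W\setminus\{c\})\cup\{d\}$. Then $W'\notin F(P_0)$.

For a simple profile $P$, define an integer vector $\mu(P)$ as follows. Its coordinate $J$ is the number of voters with $j$-context $J$ who approve $c$, minus the number with $j$-context $J$ who approve $d$. Contexts are taken with respect to $W$. Let $\Gamma$ be the convex cone generated by the vectors $\mu(P)$ with $W\in F(P)$.

Suppose that $\Gamma$ is the whole space. Then $-\mu(P_0)$ is a nonnegative combination of finitely many generators. All these vectors are integral, so the coefficients can be chosen rational. Clearing denominators gives a profile $Q$ with $\mu(Q)=0$ that is a sum of profiles in which $W$ wins, at least one of them being $P_0$. By consistency, $W\in F(Q)$ and $W'\notin F(Q)$.

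Let $G$ be the group of permutations that fix $C_j$ pointwise and map each $C_h$ and each $W_h$ onto itself. These permutations fix both $W$ and $W'$. By neutrality and consistency, $W$ wins and $W'$ does not win in
$$Q^*=\sum_{g\in G}gQ.$$

Two elements of $\prod_{h\ne j}C_h$ lie in the same $G$-orbit exactly when they give the same $j$-context. Since $\mu(Q)=0$, each such element appears in $Q^*$ as often with $c$ as with $d$. So exchanging $c$ and $d$ leaves $Q^*$ unchanged. Neutrality now gives $W'\in F(Q^*)$, a contradiction.

Thus $\Gamma$ is a convex cone in a finite-dimensional space and is not the whole space. Some nonzero vector $w_j$ therefore has nonnegative inner product with every element of $\Gamma$. After scaling, this proves the claim for the triple $(W,c,d)$.

Any other triple consisting of a committee, a member in $C_j$ and a non-member in $C_j$ is mapped to $(W,c,d)$ by a permutation preserving the candidate subsets. Applying this permutation to the profile as well preserves contexts. By neutrality, the same $w_j$ works for every triple. ∎

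### Bounding the weights

Fix an integer $a>\max_j\alpha_j$ and a large integer $t$. Every requirement on $t$ will depend only on the quotas and the stated numerical parameters, and never on $F$ or the candidate subsets. After choosing $t$, we take the candidate subsets large enough to form the profiles below.

In describing a profile, we list only the shared candidates. Wherever a voter's choice in a subset is unspecified, she approves a *private* candidate whom nobody else approves. The symbol $e_h$ denotes a shared candidate in $C_h$. For each profile we fix an arbitrary winning committee, and call a voter *lucky* if one of her private candidates is elected. We use three facts.

- **(F1)** If $x$ voters approve $c\in C_j$ and $k_jx>\alpha_j(n-x)$, then $c$ is elected. This is the local axiom, since these voters approve nothing else in $C_j$.
- **(F2)** At most $k$ voters are lucky. So if a set of $x$ voters approves $c\in C_j$, and those who are not lucky have $j$-context $J$, then the set's contribution to $s(c)$ is within $2k$ of $x\,w_j(J)$.
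- **(F3)** If $s(c)>1$ and every other candidate in the same subset has at most one approver, then $c$ is elected. This follows from Lemma 1.

We first show that the weights are bounded away from zero. This will let us control the voters' contexts when we prove the sharp bound.

**Lemma 2.** *If $t$ is sufficiently large, then $w_j(J)\ge(4ak)^{-\ell}$ for all $j$ and $J$.*

*Proof.* Take $t$ voters who all approve $e_h$ for each $h\in J\cup\{j\}$. By (F1) these candidates are elected. An unelected candidate of $C_j$ has support 0, so $0\le s(e_j)\le t\,w_j(J)+2k$. Hence
$$w_j(J)\ge-2k/t\quad\text{for all }j\text{ and }J.\tag{2}$$
For $t>2k$, it follows that each $j$ has a context $J_j^*$ with $w_j(J^*_j)=1$.

Put $\gamma_r=(4ak)^{-r}$. We show by induction on $r=1,\dots,\ell$, for all $j$ at once, that $w_j(J)\ge\gamma_r$ whenever $|J|=\ell-r$.

Both steps use a group $Y$ of $ak_jt$ voters who approve $e_j$. They also use $k_j$ *blocs* of $t$ voters each, where each bloc approves its own further candidate in $C_j$. Whenever $e_j$ is elected, some bloc's candidate $b$ is not, and so $s(e_j)\ge s(b)$.

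*Base case.* Here $J=[\ell]\setminus\{j\}$. Let $Y$ approve $e_h$ for every $h$, and let the blocs approve $e_h$ for $h\in J_j^*$. By (F1) every $e_h$ is elected. The inequality $s(e_j)\ge s(b)$ gives
$$ak_jt\,w_j(J)\ge t-2k.$$
So $w_j(J)\ge\gamma_1$ for large $t$.

*Inductive step.* Let $|J|=\ell-r-1$ and choose $h\notin J\cup\{j\}$. Add a group $Z$ of $z=\lceil\gamma_rt/2\rceil$ voters who approve $e_j$ and $e_h$. Let the blocs also approve $e_h$, and let all voters approve $e_g$ for each $g\in J$. By (F1), $e_j$ and all these $e_g$ are elected.

The members of $Z$ who are not lucky have $h$-context $J\cup\{j\}$, which has weight at least $\gamma_r$ by induction. Applying (2) to the other approvers of $e_h$ gives
$$s(e_h)\ge(z-k)\gamma_r-\frac{2k}{t}(k+k_jt).$$
For large $t$ this exceeds 1, so $e_h$ is elected by (F3).

Apart from lucky voters, the blocs therefore have $j$-context $J\cup\{h\}$, and $Y$ has $j$-context $J$. Now $s(e_j)\ge s(b)$ and the induction hypothesis give
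$$ak_jt\,w_j(J)+2k+z\ge\gamma_rt-2k.$$
For large $t$ this implies $ak_jt\,w_j(J)\ge\gamma_rt/4$, and hence $w_j(J)\ge\gamma_{r+1}$. ∎

**Lemma 3.** *If $t$ is sufficiently large, then for all $j$ and $J$,*
$$\frac{1-5k/t}{\alpha_j}\le w_j(J)\le1.$$

*Proof.* The upper bound is the normalisation. For the lower bound, let a group $Y$ of $\lfloor\alpha_jt\rfloor+1$ voters approve $e_h$ for each $h\in J\cup\{j\}$. Add $k_j$ blocs of $t$ voters. Each bloc approves its own candidate in $C_j$, and approves $e_h$ for each $h\in J^*_j$.

For $h\in J\cup J_j^*$, the candidate $e_h$ has at least $t$ approvers. By Lemma 2 its support exceeds 1 for large $t$, so it is elected by (F3). By (F1), $e_j$ is elected as well. Some bloc's candidate is therefore unelected, and Lemma 1 and (F2) give
$$(\lfloor\alpha_jt\rfloor+1)\,w_j(J)+2k\ge t-2k.$$
Since $0\le w_j(J)\le1$, we obtain $\alpha_jt\,w_j(J)\ge t-4k-1\ge t-5k$. ∎

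### The unrepresented group

**Proposition 1.** *Let $\sigma\ge\max_j\alpha_j$ and $\varepsilon>0$. Put*
$$r_j=\min\{k_j,\lfloor\sigma/\alpha_j\rfloor\},\qquad D=\sum_j(k_j-r_j).$$
*If the candidate subsets are sufficiently large in terms of these parameters, there is a simple profile in which every winning committee leaves unrepresented a group $X$ of voters with identical ballots such that*
$$n-|X|\le(\sigma+D+\varepsilon)|X|.$$

*Proof.* The electorate consists of a set $S$ of $\lceil\sigma t\rceil+k$ voters and $D+1$ groups $X_0,\dots,X_D$. Each of these groups has $x=t-5k-1$ voters and approves its own candidate in every subset.

For each $j$, divide $S$ into $r_j$ blocs of at least $\alpha_jt$ voters. This is possible because $r_j\ge1$ and $r_j\lceil\alpha_jt\rceil\le\sigma t+k_j$. Each bloc approves its own candidate in $C_j$.

Let $W$ win. By Lemma 3, each bloc's candidate has support at least $t-5k>x$. Each candidate of $X_0,\dots,X_D$ has support at most $x$. By Lemma 1, if $W_j$ contains a candidate of the second kind, it contains all $r_j$ candidates of the first kind.

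Thus $W_j$ contains at most $k_j-r_j$ candidates of $X_0,\dots,X_D$, and $W$ contains at most $D$ of them. One of the $D+1$ groups is unrepresented. Finally,
$$\frac{n-x}{x}=\frac{\lceil\sigma t\rceil+k}{t-5k-1}+D,$$
which tends to $\sigma+D$ as $t$ grows. ∎

*Proof of Theorem 1.* IW-JR gives the local axiom with $\alpha_j=k_j/(k_j-1)$. Take
$$\sigma=\frac{k_1^2}{k_1-1}\le k_1+\frac32.$$
The function $u^2/(u-1)$ is increasing for $u\ge2$, so $\sigma\ge\alpha_jk_j$ for every $j$. Hence $D=0$. Proposition 1 with $\varepsilon=1/4$ gives an unrepresented group with $n\le(k_1+11/4)|X|$, and therefore $|X|>n/(k_1+3)$. Since $k\ge k_1+3$, this group violates weak-SW-JR. ∎

*Proof of Theorem 2, part 2.* Take $p=\lceil\alpha\rceil$ and $\sigma=\alpha k_p$. Then $r_j=\min\{k_j,k_p\}$, so $\sigma+D=K(\alpha)$ by (1). Choose $\varepsilon$ with $K(\alpha)+\varepsilon<k/\beta$. The group in Proposition 1 then has $|X|>\beta(n-|X|)/k$. ∎

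## 5 A Rule that Attains the Bound

Let $N_j(W)$ be the set of voters who approve a member of $W_j$. We combine the local and global Chamberlin–Courant scores [3] into
$$\mathrm{CC}_\alpha(W)=\sum_j|N_j(W)|+(\alpha-1)\Big|\bigcup_jN_j(W)\Big|.$$
Maximising this score is symmetric and consistent. The next proposition therefore proves part 1 of Theorem 2.

Both proofs in this section use the exchange argument of [1], averaged over sub-committees. With $p=\lceil\alpha\rceil$, the coefficients are $y_j=1$ for $j<p$, $y_p=\alpha-p+1$, and $y_j=0$ for $j>p$. They satisfy
$$0\le y_j\le1,\qquad\sum_jy_j=\alpha,\qquad\sum_jy_jk_j=K(\alpha).$$

The *loss* of $c\in W$ is the decrease in score when $c$ is deleted. We write $\lambda_{ij}$ for voter $i$'s total contribution to the losses of the members of $W_j$.

**Proposition 2.** *For $\alpha\in[1,\ell]$, every committee maximising $\mathrm{CC}_\alpha$ satisfies $\alpha$-IW-JR and $(k/K(\alpha))$-weak-SW-JR.*

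*Proof.* We have $\lambda_{ij}=0$ unless $i$ approves exactly one member of $W_j$. In that case $\lambda_{ij}=\alpha$ if she approves no other member of $W$, and $\lambda_{ij}=1$ otherwise. So for each voter, either all $\lambda_{ij}$ are at most 1 or only one is nonzero. In both cases,
$$\lambda_{ij}\le\alpha\qquad\text{and}\qquad\sum_jy_j\lambda_{ij}\le\alpha.$$

Suppose that $X$ is cohesive in $C_j$ and not represented in $W_j$. After deleting any member of $W_j$, adding a common candidate of $X$ gains at least $|X|$. By optimality, every member of $W_j$ has loss at least $|X|$. Hence
$$k_j|X|\le\sum_{i\notin X}\lambda_{ij}\le\alpha(n-|X|).$$

Now suppose that $X$ is cohesive in every subset and not represented in $W$. The gain is then at least $\alpha|X|$, so $\alpha k_j|X|\le\sum_{i\notin X}\lambda_{ij}$ for every $j$. Multiplying by $y_j$ and summing gives $K(\alpha)|X|\le n-|X|$. ∎

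Harmonic scores give guarantees in the style of extended justified representation (EJR) [1].

**Proposition 3.** *Let $\alpha\in[1,\ell]$, let $W$ maximise $\text{IW-PAV}+(\alpha-1)\,\text{SW-PAV}$, and let $r\ge1$ be an integer.*

1. *If $|X|>\alpha rn/k_j$ and $X$ has at least $r$ common candidates in $C_j$, then some voter in $X$ approves at least $r$ members of $W_j$.*
2. *If $|X|>(2-1/\alpha)\,rn/K(\alpha)$ and $X$ has at least $\min\{r,k_j\}$ common candidates in every $C_j$, then some voter in $X$ approves at least $r$ members of $W$.*

*Proof.* Here $\lambda_{ij}=0$ if $A_i\cap W_j=\emptyset$, and otherwise
$$\lambda_{ij}=1+(\alpha-1)\frac{|A_i\cap W_j|}{|A_i\cap W|}.$$
Thus $\lambda_{ij}\le\alpha$ and $\sum_jy_j\lambda_{ij}\le2\alpha-1$.

If the conclusion of part 1 fails, $X$ has an unelected common candidate in $C_j$. Adding it after any deletion from $W_j$ gains at least $|X|/r$. So $k_j|X|/r\le\alpha n$, a contradiction.

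Suppose the conclusion of part 2 fails. We claim that, for each $j$, every member of $W_j$ has loss at least $\alpha|X|/r$. If $X$ has an unelected common candidate in $C_j$, this follows by the same exchange. Otherwise $k_j<r$ and all of $X$ approves all of $W_j$. The voters of $X$ alone then contribute at least $\alpha|X|/r$ to each loss.

Summing with the coefficients $y_j$ gives $\alpha K(\alpha)|X|/r\le(2\alpha-1)n$, a contradiction. ∎

## 6 Dropping Consistency or Neutrality

A rule is *welfarist* if, for given quotas and voters, it maximises a fixed ordering of the utility matrices $(|A_i\cap W_j|)_{i,j}$. This adapts the notion of Peters and Skowron [10] to SCV. Both PAV rules are welfarist, so one might expect Theorem 1 to extend to this class. It does not.

The following rule uses one sub-committee as a benchmark. Each other sub-committee favours voters who are not yet represented, but only until it has covered its share of them.

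Take a committee $W$ and an ordering $\pi=(\pi_1,\dots,\pi_\ell)$ of $[\ell]$, and write $N_j=N_j(W)$. For $j\ne\pi_1$, let $E_j$ be the union of the sets $N_h$ with $h$ before $j$. Put
$$q_j=|N_j\setminus E_j|,\qquad\psi_j=|N_j|+\frac{k-k_j}{k_j}\,q_j.$$
The rule maximises the vector
$$\Big(-\frac{n-|N_{\pi_1}|}{k-k_{\pi_1}},\ \min\{\psi_{\pi_2},n\},\ |N_{\pi_2}|,\ \dots,\ \min\{\psi_{\pi_\ell},n\},\ |N_{\pi_\ell}|\Big)$$
lexicographically over all pairs $(W,\pi)$. It returns every committee that occurs in an optimal pair.

**Proposition 4.** *For all quotas, this rule is symmetric and welfarist, and it satisfies IW-JR and weak-SW-JR.*

*Proof.* Symmetry and welfarism follow from the definition. Let $(W,\pi)$ be optimal, and put $\theta=(n-|N_{\pi_1}|)/(k-k_{\pi_1})$. Any sub-committee could have been placed first, so
$$n-|N_j|\ge\theta(k-k_j)\quad\text{for every }j.\tag{3}$$

For $c\in W_j$, let $U_c$ be the set of voters whose only approved member of $W_j$ is $c$. These are disjoint subsets of $N_j$. Suppose $X$ is cohesive in $C_j$ and disjoint from $N_j$. Replacing $c$ by a common candidate of $X$ then gives a sub-committee that covers $(N_j\setminus U_c)\cup X$.

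For $j=\pi_1$, the sub-committee $W_j$ maximises $|N_j|$. Hence $k_j|X|\le|N_j|<n$, so $W_j$ satisfies JR.

Now let $j\ne\pi_1$. Changing $W_j$ affects neither $E_j$ nor any earlier coordinate. So $W_j$ lexicographically maximises $(\min\{\psi_j,n\},|N_j|)$. Give weight 1 to the voters in $E_j$ and weight $k/k_j\ge1$ to all others. Then $\psi_j$ is the weight of $N_j$, and
$$\text{if a group }X\text{ as above has weight at least }n/k_j,\text{ then }\psi_j\ge n.\tag{4}$$
Indeed, if $\psi_j<n$, some $U_c$ has weight below $n/k_j$, and replacing $c$ increases $\min\{\psi_j,n\}$.

*IW-JR.* Suppose that such a group has $|X|\ge n/k_j$. By (4), $\psi_j\ge n$. We find $c\in W_j$ such that $|U_c|<n/k_j$ and $N_j\setminus U_c$ has weight at least $n-n/k_j$.

If some $U_c$ has weight below $n/k_j$, that $c$ works. Otherwise, choose $c$ with $|U_c|$ smallest. Then $|U_c|\le|N_j|/k_j<n/k_j$, and the other $k_j-1$ sets supply the required weight. Replacing $c$ keeps $\psi_j\ge n$ and increases $|N_j|$, contradicting optimality.

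*Weak-SW-JR.* Suppose that $X$ violates this axiom. For every $j\ne\pi_1$, the group is disjoint from $E_j$ and $N_j$, and has weight $|X|k/k_j\ge n/k_j$. By (4) and (3),
$$\frac{k-k_j}{k_j}\,q_j\ge n-|N_j|\ge\theta(k-k_j).$$
So $q_j\ge\theta k_j$. The number of represented voters is therefore
$$|N_{\pi_1}|+\sum_{j\ne\pi_1}q_j\ge|N_{\pi_1}|+\theta(k-k_{\pi_1})=n.$$
This contradicts the existence of $X$. ∎

Neutrality is also needed in Theorem 2. We run a variant of the greedy algorithm of [2] and use a spare seat to record its execution.

**Proposition 5.** *Suppose that $|C_j|\ge3^k+k$ for every $j$. Some anonymous consistent rule satisfies both conditions of Definition 2 with "at least" replaced by "more than".*

*Proof.* Fix an order of the candidates, start with $T_1=T_2=\emptyset$, and write $T=T_1\cup T_2$. Scan the candidates twice.

1. In the first scan, add $c\in C_j$ to $T_1$ if more than $n/k_j$ voters approve $c$ and no current member of $T_1\cap C_j$.
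2. In the second scan, add $c\in C_j$ to $T_2$ if $|T\cap C_j|<k_j$ and more than $n/k$ voters approve $c$ and no current member of $T$.

The first scan ensures the local condition. If $T_1$ represents $n_1$ voters, then
$$|T_1\cap C_j|\le k_jn_1/n,\qquad|T_2|\le k(n-n_1)/n.$$
Each inequality is strict when its left side is positive. So $T$ respects the quotas and $|T|<k$. Some sub-committee is thus never full. A group violating the global condition would have had its common candidate in that subset added in the second scan. Hence every committee containing $T$ satisfies both conditions.

Consider all disjoint pairs $(T_1,T_2)$ whose union respects the quotas and has fewer than $k$ members. Each pair is contained in at least $3^k$ committees, and each committee contains at most $3^k$ pairs. By Hall's theorem, we can fix an injective assignment of a containing committee to each pair. The rule returns the committee assigned to the pair it computes.

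If two profiles give the same committee, they give the same pair. Every test in the scans then has the same answer in both profiles. Voter counts and thresholds add when the profiles are merged. By induction along the scans, every test has that same answer in the merged profile. The rule is therefore consistent, and it is clearly anonymous. ∎

For equal quotas of at least 3, this rule has $\alpha=k_1/(k_1-1)$ and $\beta=k/(k-1)$. Thus $\alpha\beta\le9/5$, however large $\ell$ is.

## 7 Discussion

We have determined how much global representation a symmetric consistent rule can combine with a given local factor. Table 1 collects the results.

| Class of rules | Local requirement | Global guarantee |
|---|---|---|
| Symmetric, consistent (quotas at least 3) | IW-JR | can exclude a group larger than $n/(k_1+3)$ |
| Symmetric, consistent | $\alpha$-IW-JR, $1\le\alpha\le\ell$ | optimal factor $k/K(\alpha)$ |
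| Symmetric, welfarist | IW-JR | weak-SW-JR is attainable |
| Anonymous, consistent | groups larger than $n/k_j$ | groups larger than $n/k$ can be protected |

*Table 1: Local and global representation. All rows except the third assume sufficiently large candidate subsets.*

The lower bounds use only ballots with one approval per candidate subset. They therefore also apply to any stronger pair of axioms, including extensions of proportional and extended justified representation.

Three questions remain open. We have not determined how few candidates suffice for the impossibility. We do not know whether the factor $2-1/\alpha$ in Proposition 3 is necessary. Finally, it would be useful to know whether Theorem 1 survives when consistency is replaced by participation, the requirement that no voter gains by abstaining.
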